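# Identifiability of Functional Subspaces under Arbitrary Time Warping

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional subspace clustering models each curve as a member of a low-dimensional function space, observed through its own time warp. Existing guarantees limit the warps or require rank one. We show that neither restriction is needed to identify the model. Under an explicit endpoint condition, the warped copies of a subspace determine it up to one common warp. For a random subspace, any positive-measure set of curves suffices, provided that the curves have more turning points than the subspace has dimensions. This threshold is sharp. For $r$-dimensional subspaces of an $N$-dimensional dictionary, $r(N-r)+1$ such curves per cluster determine the labels, subspaces, amplitudes and individual warps, up to one warp per cluster. No angle condition is required. When free vertical offsets are allowed, there is one exceptional rank, at which no amount of oscillation helps.

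## 1. Introduction

Time series in health care and biology vary in both shape and timing. Bahadori et al. (2015) describe such data by a union of *deformed subspaces*: each curve is a linear combination of a few basis functions, composed with an unknown warp. They propose algorithms for clustering the curves and for recovering the basis functions. Their theorem excludes false neighbors under a principal angle condition, and they leave open the conditions for successful clustering under a random subspace model.

Both tasks depend on a prior question: does a deformed subspace determine the linear space that generated it? There are reasons to expect that it does not. With unrestricted warps, every nonzero continuous function can be brought arbitrarily close in $L^2$ to a nonzero constant, so all principal angles are zero. Only the sequence of extreme values of a curve survives warping. Moreover, Chakraborty & Panaretos (2021) prove that amplitude and phase are identifiable at rank one, and give counterexamples at rank two.

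In this paper, we show that the answer is nevertheless yes, for generic subspaces of any rank. If a member of an $r$-dimensional space has $m$ extreme values, those values lie on an $r$-dimensional cone in $\mathbb R^m$. We prove that when $m>r$, an arbitrarily small piece of this cone determines the space. When $m\le r$, a single fixed space explains all such curves.

Section 3 gives a deterministic theorem and its local counterpart for random subspaces. Section 4 derives exact clustering from finitely many curves. Section 5 shows where the results stop. All proofs are in the appendices.

## 2. Related Work

**Functional registration** Kneip & Ramsay (2008) register curves to a low-dimensional linear space and observe that such registrations need not be unique. Wagner & Kneip (2019) study existence and identifiability for curves with boundedly many extrema. The closest theorem is the rank-one result of Chakraborty & Panaretos (2021), whose counterexamples re-express a rank-one model at a higher rank. We show that the representation of *minimal* rank is generically unique, and give the exact amount of oscillation that this requires. We know of no earlier result of this kind.

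**Subspace clustering** Bahadori et al. (2015) extend sparse subspace clustering (Elhamifar & Vidal, 2013) to deformed data. Driemel et al. (2026) give approximation algorithms for a Fréchet analogue of PCA, in which each basis curve is warped separately. Neither work proves that the basis is recoverable.

**Alternative approaches** Topological summaries of height functions determine a curve or shape when the directions are known (Frosini & Landi, 2011; Turner et al., 2014). Our Lemma 2 is an elementary statement of that type. Curry et al. (2022) treat generic simplicial complexes with unlabeled, uniformly distributed directions. In our setting the directions are the coefficient vectors, whose law is unknown and may be supported in a small ball. The order-by-order count in Appendix B is modeled on the classical bound for the rank of a web (see Pereira & Pirio, 2015). The sample count in Appendix C follows the dimension argument of Sontag (2002).

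## 3. Rigidity of Warped Subspaces

We describe the model in Section 3.1, treat whole deformed subspaces in Section 3.2, and treat small pieces of them in Section 3.3.

### 3.1. Data Model

A *warp* is any increasing homeomorphism of $[0,1]$. We write $f\sim g$ if $f=g\circ h$ for a warp $h$. For a finite-dimensional space $V\subset C[0,1]$, the deformed subspace is

$$S(V)=\{f\circ h:\ f\in V,\ h\text{ a warp}\}.$$

We call $V\circ h=\{f\circ h:f\in V\}$ a *warp of $V$*. Since $S(V\circ h)=S(V)$, one common warp can never be identified.

A continuous function is *piecewise monotone* if $[0,1]$ splits into finitely many intervals on which it is strictly monotone. Its *turning points* are $0$, $1$ and its interior local extrema. Its *turning vector* lists its values at these points in time order. Two piecewise monotone functions satisfy $f\sim g$ exactly when their turning vectors agree.

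A finite-dimensional space is *tame* if all its nonzero members are piecewise monotone. *Analytic* means real analytic on a neighborhood of $[0,1]$.

**Random Subspace Model** Fix $r\ge2$ and put $M=3r^2$. Let $\mathcal P$ be a finite-dimensional space of analytic functions in which the derivatives of orders $0,\dots,M$ can be prescribed at any $r+2$ distinct points of $[0,1]$. The polynomials of a sufficiently large degree are an example. Let

$$\gamma=\gamma^0+\xi:[0,1]\to\mathbb R^r,$$

where $\gamma^0$ is any analytic curve and $\xi$ has a density on $\mathcal P^r$. There are two variants:

- the *plain model*, $V=\operatorname{span}(\gamma_1,\dots,\gamma_r)$;
- the *offset model*, $V=\operatorname{span}(1,\gamma_1,\dots,\gamma_r)$.

This covers arbitrarily small random perturbations of any analytic basis. It also covers independent Gaussian processes with kernel $e^{-(s-t)^2/2}$, by conditioning on the tail of the expansion $e^{-t^2/2}\sum_k Z_kt^k/\sqrt{k!}$.

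A competing space $W$ is *admissible* if it consists of analytic functions, has $\dim W\le\dim V$, and, in the offset model, contains the constants.

A function $f\in V$ is *oscillatory* if it is nonconstant and has more than $\dim V$ turning points. In the plain model, oscillatory functions almost surely contain a nonempty open subset of $V$. Indeed, the curve $\gamma$ contains $r+1$ affinely independent points, and we can give the $r$ increments of $f$ between them alternating signs.

### 3.2. Identifying a Subspace from Its Warped Copies

Our first result is deterministic. It assumes neither smoothness of the competitor nor a bound on its dimension.

**Theorem 1.** *Let $V$ be a tame space of $C^r$ functions, of dimension $r\ge2$. Suppose that for every nonzero $f\in V$, each of $f$ and $f'$ has fewer than $r$ zeros in $\{0,1\}$, counted with multiplicity. If $W\subset C[0,1]$ is finite-dimensional and $S(W)=S(V)$, then $W=V\circ h$ for a unique warp $h$.*

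The proof is in Appendix A. The endpoint condition says that $2r+2$ determinants are nonzero. The hypotheses hold for $\operatorname{span}(e^{\lambda_1t},\dots,e^{\lambda_rt})$ with distinct nonzero real $\lambda_i$, and almost surely in the plain model.

### 3.3. Analysis of the Random Model

Real clusters occupy only part of a subspace, often a neighborhood of one template. The main theorem shows that this is enough.

**Theorem 2.** *Consider the plain model with $r\ge2$ or the offset model with $r\ge3$. Almost surely, $V$ has the following properties.*

*(a) For every admissible $W$, either $W$ is a warp of $V$, or the oscillatory members of $V$ that lie in $S(W)$ form a Lebesgue null subset of $V$.*

*(b) For almost every oscillatory $f\in V$, an identity $f\circ d=g\circ\tilde d$, with $g\in V$ and warps $d,\tilde d$, forces $g=f$ and $\tilde d=d$.*

The proof is in Appendix B. Part (a) holds for all $W$ simultaneously, including spaces chosen after seeing $V$.

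**Discussion** Suppose that we observe the law of $X\circ d$, where $X$ has any density on the oscillatory part of $V$ and the random warp $d$ may depend on $X$. Consider another representation of this law with amplitudes in an admissible $W$. By (a), $W=V\circ h$. By (b), its amplitude and warp are distributed as $(X\circ h,\,h^{-1}\circ d)$. If both representations use the usual normalization $\mathbb E[d^{-1}]=\mathrm{id}$, then $h=\mathrm{id}$. Thus the identifiability that Chakraborty & Panaretos obtain at rank one holds generically at higher ranks.

## 4. Clustering from Finitely Many Time Series

Let $\mathcal B$ be an $N$-dimensional dictionary of analytic functions, and put $D=r(N-r)$. Fix spaces $V_1,\dots,V_L\subset\mathcal B$, from the same variant and with the same $r$, that have properties (a) and (b). Assume that none is a warp of another. Independent draws satisfy this almost surely (Appendix C). We observe

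$$Y_i=f_i\circ d_i+\varepsilon_i,\qquad f_i\in V_{\ell(i)},\qquad \|\varepsilon_i\|_\infty\le\epsilon,\qquad i=1,\dots,n.$$

The $f_i$ are oscillatory and have a joint density. The warps and the noise may be adversarial.

Let $\mathcal G$ be the compact Grassmannian of admissible subspaces of $\mathcal B$ of dimension $\dim V_1$. An *$\epsilon$-fit* consists of spaces $W_1,\dots,W_L\in\mathcal G$ and labels $\kappa(i)$ such that

$$\inf_{X\in S(W_{\kappa(i)})}\|Y_i-X\|_\infty\le\epsilon\quad\text{for every }i.$$

The true model is an $\epsilon$-fit.

**Theorem 3.** *If every cluster has at least $D+1$ samples, then the following hold almost surely.*

*(a) For $\epsilon=0$, every fit satisfies, after relabeling, $\kappa(i)=\ell(i)$ and $W_\ell=V_\ell\circ h_\ell$ for warps $h_\ell$. The only factorization of $Y_i$ into a member of $W_{\ell(i)}$ and a warp is $(f_i\circ h_{\ell(i)})\circ(h_{\ell(i)}^{-1}\circ d_i)$.*

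*(b) There is $\epsilon_0>0$, independent of the warps and the noise, such that every $\epsilon$-fit with $\epsilon\le\epsilon_0$ gives the correct partition. As $\epsilon\to0$, the fitted subspaces approach the set of fits in (a), uniformly over warps, noise and fits.*

The proof is in Appendix C.

**Discussion** This answers the random subspace question of Bahadori et al. at the level of identifiability. The subspaces may be arbitrarily close to one another. The only separation assumption is a necessary one: no two of them generate the same deformed subspace. Restrictions on the warps may help with computation and noise, but exact recovery does not need them.

## 5. Limits of Identifiability

**Proposition 4.**

*(a) Every piecewise monotone function with at most $k$ turning points is a warp of a polynomial of degree less than $k$.*

*(b) In the offset model with $r=2$, there is almost surely an admissible $W$ with $S(W)=S(V)$ that is not a warp of $V$.*

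*(c) In the plain model, let $\mathcal B=\mathcal P$ be the polynomials of degree less than $N$, with $\gamma^0\in\mathcal P^r$. Suppose that a cluster has fewer than $D$ samples, each with exactly $r+1$ turning points. Almost surely, it is fitted exactly by some $W\in\mathcal G$ that is not a warp of $V$.*

The proof is in Appendix D. Part (a), which restates a theorem of Davis (1957), shows that one admissible space explains all non-oscillatory curves of all clusters. The threshold in Theorem 2 is therefore sharp. Part (b) shows that its rank restriction is necessary. Part (c) shows that the sample size in Theorem 3 cannot in general be lowered by more than one.

## 6. Conclusion and Future Work

Generic linear structure survives arbitrary individual warping once the curves have more turning points than the subspace has dimensions. It then determines the clusters and the separation of amplitude from phase.

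Our results are information-theoretic. We do not give an efficient algorithm for finding an $\epsilon$-fit, or a lower bound on $\epsilon_0$. It also remains open whether Theorem 2 holds for analytic spaces under an explicit condition like that of Theorem 1.

## A. Proof of Theorem 1

For vector-valued curves $\gamma$ and $\eta$, we write $f_a=\langle a,\gamma\rangle$ and $g_b=\langle b,\eta\rangle$ throughout the appendices.

**Lemma 1.** *(i) Let $f,g$ be piecewise monotone. If $g_k\to g$ and $g_k\circ h_k\to f$ uniformly, for warps $h_k$, then $h_k$ converges uniformly to the unique warp $h$ with $f=g\circ h$.*

*(ii) If $V\ne0$ is tame and $V\circ h=V$, then $h=\mathrm{id}$.*

*Proof.* (i) There is at most one such warp, since it must match the turning points and $g$ is injective between them. The functions $g\circ h_k$ converge uniformly to $f$, so they are equicontinuous. The oscillation of $g$ on intervals of any fixed length has a positive lower bound. Hence the $h_k$ are equicontinuous too. Any subsequential limit $h$ is continuous, nondecreasing and onto, and $g\circ h=f$. It is strictly increasing because $f$ is constant on no interval.

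(ii) Take $0\ne f\in V$. The iterates $f\circ h^k\in V$ have constant supremum norm, so a subsequence has a nonzero limit in $V$. By (i), $h^k$ converges to a warp along this subsequence. For each $t$, the monotone sequences $h^k(t)$ and $h^k(h(t))$ have the same limit. Injectivity of the limiting warp gives $h(t)=t$. ∎

**Lemma 2.** *Let the coordinates of $\gamma,\eta:[0,1]\to\mathbb R^2$ be bases of tame spaces. If $f_a\sim g_a$ for all $a$, then $\gamma=\eta\circ h$ for one warp $h$.*

*Proof.* For $a\ne0$, write $f_a=g_a\circ h_a$. By Lemma 1, $h_a$ is continuous in $a$.

Let $t$ be an interior local maximum of $f_a$, and put $s=h_a(t)$. For $w\in\mathbb R^2$, let $t_\delta=h_{a+\delta w}^{-1}(s)$, which tends to $t$ as $\delta\downarrow0$. For small $\delta$,

$$g_a(s)+\delta g_w(s)=f_a(t_\delta)+\delta f_w(t_\delta)\le g_a(s)+\delta f_w(t_\delta).$$

Thus $g_w(s)\le f_w(t)$ for all $w$, which forces equality. Replacing $a$ by $-a$ handles minima. Therefore

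$$\gamma(t)=\eta(h_a(t))\quad\text{at every turning point $t$ of }f_a.\tag{1}$$

As $a$ varies, these turning points are dense, because some nonzero $f_a$ takes equal values at any two given times.

Fix a unit vector $e$ and put $h=h_e$. Let $t^*$ be maximal with $\gamma=\eta\circ h$ on $[0,t^*]$, and put $s^*=h(t^*)$. The total variation of $f_a$ on $[0,t^*]$ equals that of $g_a$ on $[0,s^*]$, and also that of $g_a$ on $[0,h_a(t^*)]$. Hence $h_a(t^*)=s^*$ for every $a\ne0$.

Suppose $t^*<1$. Choose $s'>s^*$ with $g_e$ injective on $[s^*,s']$. By compactness, choose $t'>t^*$ with $h_a(t')\le s'$ for all unit $a$. At a turning point $t\in(t^*,t')$ of $f_a$, Eq. (1) gives $g_e(h_a(t))=f_e(t)=g_e(h(t))$. So $h_a(t)=h(t)$ and $\gamma(t)=\eta(h(t))$. By density this holds on $[t^*,t']$, a contradiction. ∎

**Two intrinsic hyperplanes** Let $V\ne0$ be tame. Its members that are strictly increasing near $0$ form a convex cone $C$, and $V\setminus\{0\}$ is the disjoint union of $C$ and $-C$. Separation gives a nonzero functional $\lambda$ with

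$$\{\lambda>0\}\subset C\subset\{\lambda\ge0\},$$

unique up to a positive factor. Define $\partial_0V=\ker\lambda$, and define $\partial_1V$ in the same way at time $1$. Both operations commute with warping the space. If the two hyperplanes differ, each functional is nonzero on the kernel of the other, so

$$\partial_1\partial_0V=\partial_0V\cap\partial_1V=\partial_0\partial_1V.\tag{2}$$

If $S(W)=S(V)$, then $W$ is tame, and we claim that

$$S(\partial_iW)=S(\partial_iV),\qquad i=0,1.\tag{3}$$

Take $0\ne f\in\partial_0V$, which we may assume increases near $0$. It is a limit of functions $f_k\in V$ that decrease near $0$. Choose $g_k\in W$ with $g_k\sim f_k$. Supremum norms are preserved, so a subsequence converges to a nonzero $g\in W$. Lemma 1 gives $g\sim f$. Thus $g$ increases near $0$ and is a limit of functions that decrease there, so $g\in\partial_0W$. Symmetry proves Eq. (3). Iterating it shows that $\dim W=\dim V$.

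**Induction** Now let $V$ be as in the theorem. For $j+k\le r$, let $V_{j,k}$ consist of the $f\in V$ whose derivative vanishes to order at least $j$ at $0$ and at least $k$ at $1$. The hypothesis on $f'$ gives $\dim V_{j,k}=r-j-k$. For $j+k<r$, the signs of $f^{(j+1)}(0)$ and $f^{(k+1)}(1)$ give

$$\partial_0V_{j,k}=V_{j+1,k},\qquad \partial_1V_{j,k}=V_{j,k+1}.$$

We show by induction on $r-j-k\ge2$ that $S(W)=S(V_{j,k})$ makes $W$ a warp of $V_{j,k}$.

In dimension two, the hypothesis on $f$ makes $f\mapsto(f(0),f(1))$ a bijection from $V_{j,k}$ to $\mathbb R^2$. The same map on $W$ is onto, hence bijective. In the bases dual to these evaluations we have $f_a\sim g_a$ for all $a$, and Lemma 2 applies.

In higher dimensions, Eq. (3) and induction give

$$\partial_0W=V_{j+1,k}\circ h,\qquad \partial_1W=V_{j,k+1}\circ\tilde h.$$

These hyperplanes of $W$ differ. To see this, consider the maximum, over nonzero members $f,g$ of a space, of

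$$\lim_{t\downarrow0}\frac{\log|f(t)-f(0)|}{\log|g(t)-g(0)|}.$$

This number is unchanged by warping the space. On $V_{j,k}$, the orders of vanishing of $f-f(0)$ are $j+1,\dots,r-k$. So the number is $(r-k)/(j+2)$ for the first hyperplane and $(r-k-1)/(j+1)$ for the second. These agree only when $r-j-k=2$.

Eq. (2) now gives $V_{j+1,k+1}\circ h=V_{j+1,k+1}\circ\tilde h$, so $h=\tilde h$ by Lemma 1(ii). Hence $W=\partial_0W+\partial_1W=V_{j,k}\circ h$. The case $j=k=0$ is the theorem, and uniqueness follows from Lemma 1(ii). ∎

## B. Proof of Theorem 2

We first convert agreement on a non-null set into an analytic map $F$ between coefficient vectors. We then show that $F$ is linear, and finally that it comes from one warp.

### B.1. Notation and General Position

In the offset model, replace $\gamma$ by $\gamma-\gamma(0)$, and replace $V$ and $W$ by their subspaces of functions vanishing at $0$. Nothing is lost, since warps fix $0$ and commute with adding constants. In either model, $W$ is now spanned by the coordinates of an analytic curve $\eta:[0,1]\to\mathbb R^r$, padded with zeros if necessary.

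Put $\nu=r-1$. Put $p=r-1$ in the plain model and $p=r$ in the offset model. A function is then oscillatory, in the original sense, when it has at least $p$ interior turning points. We number its turning points as follows:

- $t_1<\dots<t_p$ are the first $p$ interior turning points;
- the *anchors* are $t_r=0$ and $t_{r+1}=1$ in the plain model, and $t_{r+1}=1$ in the offset model;
- any remaining turning points receive higher indices, in time order.

Call $f$ *Morse* if its critical points are interior and nondegenerate. Almost surely:

**(G1)** The functions $1,\gamma_1,\dots,\gamma_r$ are independent, $\gamma'$ never vanishes, and each of $\gamma(0)$ and $\gamma(1)$ is visited only once.

**(G2)** For almost every $a$, and for every nonzero rational $a$, the function $f_a$ is Morse and is nonzero at the anchors.

Indeed, for fixed $a$, each failure puts $\xi$ in a proper algebraic set or in a smooth one-parameter family of affine subspaces of codimension at least two. Fubini's theorem gives the assertion for almost every $a$.

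Fix a rational $a_0$ with $f_{a_0}$ oscillatory. Choose linear coordinates in which $a_0=(0,\dots,0,1)$, and put $z_i=\gamma(t_i)$ for $i\le r+1$. For $i\le p$, there is a unique increasing analytic parameter $\tau$ near $t_i$ with

$$\gamma=z_i+\Big(\sum_{k\ge1}\alpha_{ik}\tau^k,\ -\sigma_i\tau^2/2\Big),\qquad \alpha_{ik}\in\mathbb R^\nu,\quad\sigma_i=\pm1.\tag{4}$$

Condition on the last coordinate of $\xi$. This fixes the times $t_i$, the parameters $\tau$, the signs $\sigma_i$, and the last coordinates of the $z_i$. By the interpolation property of $\mathcal P$, the remaining coordinates of the $z_i$ and the array $\alpha=(\alpha_{ik})_{i\le p,\,k\le M}$ have a joint density.

At least two of the $z_i$ have nonzero last coordinate. In the plain model, these are the anchors. In the offset model, they are the anchor and one of $z_1,z_2$. Therefore, almost surely:

**(G3)** Any $r$ of $z_1,\dots,z_{r+1}$ are independent. Their linear relation $\sum_ic_iz_i=0$ has all $c_i\ne0$.

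Given $(z,\sigma)$, the array $\alpha$ still has a density. We may therefore assume that, at every rational $a_0$, it avoids any null set specified semialgebraically in terms of $(z,\sigma)$. Section B.3 uses finitely many such sets. **None of them depends on $\eta$**, so one event of probability one serves all competitors.

### B.2. An Analytic Correspondence

Let $E$ be a non-null set of vectors $a$ with $f_a$ oscillatory, and suppose that $f_a\sim g_{b(a)}$ for $a\in E$. We repeatedly discard null sets and restrict $E$ to one member of a countable cover, keeping it non-null.

First restrict $E$ to a ball of vectors $a$ with $f_a$ Morse. On this ball the turning points $t_i(a)$ are analytic, and

$$H_i(a):=f_a(t_i(a))\quad\text{satisfies}\quad\nabla H_i(a)=\gamma(t_i(a)).$$

By (G3), the Jacobian determinant of $\hat H=(H_2,\dots,H_{r+1})$ is not identically zero. Restrict to a ball on which $\hat H$ is a diffeomorphism.

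The curve $\eta$ is nonconstant. Write $\eta'=\rho\zeta$, where $\rho$ is a scalar polynomial and $\zeta$ is analytic and nowhere zero on $[0,1]$. Call $b$ *regular* if the zeros of $\langle b,\zeta\rangle$ are simple and avoid the endpoints and the zeros of $\rho$. The irregular vectors form a closed set. This set is null, by Sard's theorem applied to the projection of $\{(b,s):\langle b,\zeta(s)\rangle=0\}$ onto $b$, together with finitely many hyperplanes.

Every turning value of $g_b$ is its maximum or minimum on an interval with rational endpoints. So $\hat H(a)=\Lambda(b(a))$ for one of countably many Lipschitz maps $\Lambda:\mathbb R^r\to\mathbb R^r$. Such maps preserve null sets. We may thus assume that all $b(a)$ lie in one ball of regular vectors.

On that ball, each turning point $s_i(b)$ of $g_b$ is of one of two types. A *fixed* point is an endpoint or a zero of $\rho$. A *moving* point is a nondegenerate critical point, analytic in $b$, with $\eta'(s_i)\ne0$. In both cases

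$$K_i(b):=g_b(s_i(b))\quad\text{satisfies}\quad\nabla K_i(b)=\eta(s_i(b)).$$

By Sard's theorem again, we may shrink to a ball on which $\hat K=(K_2,\dots,K_{r+1})$ is a diffeomorphism.

The map $F=\hat K^{-1}\circ\hat H$ is then a local diffeomorphism on a ball $U$, and it agrees with $b(\cdot)$ on a non-null subset of $U$. By analyticity,

$$H_i=K_i\circ F\quad\text{on $U$, for every turning point.}\tag{5}$$

The $H_i$ and $K_i$ are homogeneous of degree one. Euler's identity gives

$$DF(a)\,a=F(a).\tag{6}$$

### B.3. The Correspondence Is Linear

In the plain model with $r=2$, the maps $\hat H$ and $\hat K$ are evaluations at the endpoints, so $F$ is linear. From now on let $r\ge3$, so that $\nu\ge2$ and $p\ge2$. We identify vectors with linear forms, and products of vectors mean products of forms. We need a classical fact.

**Lemma 3.** *If $w_1,\dots,w_d$ are nonzero, pairwise nonparallel linear forms and $k\ge2d-2$, then the map $(\ell_i)\mapsto\sum_iw_i^k\ell_i$ is injective on tuples of linear forms.*

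*Proof.* Fix $i$. For each $j\ne i$, choose $y_j$ with $w_j(y_j)=0\ne w_i(y_j)$. The operator $\prod_{j\ne i}\partial_{y_j}^2$ kills all summands except the $i$th. It is injective on that summand, because

$$\partial_y(w^k\ell)=w^{k-1}\big(k\,w(y)\ell+\ell(y)w\big),$$

and the bracket is an invertible linear function of $\ell$ when $k\ge1$ and $w(y)\ne0$. ∎

Fix a rational $a_0\in U$ and use the coordinates of Eq. (4). Change the basis of $W$ so that $DF(a_0)=I$. Eq. (6) gives $F(a_0)=a_0$, and differentiating Eq. (5) gives $\eta(s_i)=z_i$.

Let $\mathcal I\subset\{1,\dots,p\}$ index the moving points among $s_1,\dots,s_p$, and put $q=|\mathcal I|$. For $i\in\mathcal I$, expand $\eta$ as in Eq. (4), with coefficients $\beta_{ik}$. The signs $\sigma_i$ are the same, because maxima correspond to maxima. Put $u_i=\alpha_{i1}$ and $v_i=\beta_{i1}\ne0$. We also regard these as vectors in $\mathbb R^\nu\times\{0\}$, where they are parallel to $\gamma'(t_i)$ and $\eta'(s_i)$.

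Excluding a null set of $\alpha$, we assume that $u_1^2,\dots,u_p^2$ are linearly independent. This holds generically, since $p\le\nu+1$ and the forms $x_1^2,\dots,x_\nu^2,(x_1+x_2)^2$ are independent. In particular, the $u_i$ are pairwise nonparallel.

**Step 1: Taylor coefficients.** For $i\le p$, the number $H_i(x,1)$ is the critical value of

$$\tau\mapsto\langle z_i,(x,1)\rangle-\sigma_i\tau^2/2+\sum_k\langle\alpha_{ik},x\rangle\tau^k.$$

The critical point solves $\tau=\sigma_i\sum_kk\langle\alpha_{ik},x\rangle\tau^{k-1}$. Its Taylor coefficients are therefore polynomial in the $\alpha_{ik}$, and $\tau=\sigma_i\langle u_i,x\rangle+O(|x|^2)$. The derivative of the critical value with respect to $\alpha_{ik}$, in direction $w$, is $\langle w,x\rangle\tau^k$.

It follows that $D^2H_i(a_0)=\sigma_iu_i^2$, and that for $k\ge2$ the part of $H_i(x,1)$ of degree $k+1$ is

$$\sigma_i^ku_i^k\alpha_{ik}+(\text{terms polynomial in }\alpha_{i1},\dots,\alpha_{i,k-1}).$$

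By homogeneity, this expansion determines the Taylor series of $H_i$ at $a_0$, order by order. The same statements hold for $K_i$ with $i\in\mathcal I$. The remaining $H_i$ and $K_i$ with $i\le r+1$ equal the linear forms $z_i$.

Let $G=\sum_{i\le r+1}c_iK_i$. Then $\sum_ic_iH_i=G\circ F$ and $\nabla G(a_0)=0$. So the term of degree $k+1$ in $G\circ F$ equals that of $G$, plus a polynomial in the derivatives of $G$ and $F$ of order at most $k$. Since $F=\hat K^{-1}\circ\hat H$, those derivatives are polynomial in the $\alpha_{ij},\beta_{ij}$ with $j<k$. Hence, for $k\ge2$,

$$\sum_{i\le p}c_i\sigma_i^ku_i^k\alpha_{ik}-\sum_{i\in\mathcal I}c_i\sigma_i^kv_i^k\beta_{ik}=R_k\big((\alpha_{ij},\beta_{ij})_{j<k}\big),\tag{7}$$

where the polynomial map $R_k$ depends only on $(z,\sigma,\mathcal I)$.

**Step 2: The competitor has no new tangent directions.** Let $\Sigma_k$ be the semialgebraic set of all arrays $(\alpha_{ij},\beta_{ij})_{j\le k}$ that satisfy Eq. (7) through order $k$, and for which the vectors $u_i,v_i$ determine at least $q+1$ distinct lines. Trivially, $\dim\Sigma_{2p-1}\le2\nu p(2p-1)$.

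For $k\ge2p$, Eq. (7) is a linear system in the $\nu(p+q)$ unknowns $\alpha_{ik},\beta_{ik}$. By Lemma 3, its rank is at least $\nu(q+1)$. The fibers of $\Sigma_k\to\Sigma_{k-1}$ thus have dimension at most $\nu(p-1)$, and

$$\dim\Sigma_M\le\nu\big[(p-1)M+(p+1)(2p-1)\big]<\nu pM.$$

The last inequality uses $p\le r$ and $M=3r^2$. So the projection of $\Sigma_M$ to $\alpha\in\mathbb R^{\nu pM}$ is null. We exclude it for every choice of $\mathcal I$.

The actual vectors $u_i,v_i$ therefore determine at most $q\le p$ lines, while the $u_i$ already determine $p$ lines. Hence $q=p$, and $v_i\parallel u_{\pi(i)}$ for some map $\pi$ from $\{1,\dots,p\}$ to itself.

This argument applies at every rational point of $U$. In a form independent of the basis of $W$, it says that the nonzero vector

$$w_i(a)=DF(a)^\top\eta'\big(s_i(F(a))\big)$$

is parallel to one of $\gamma'(t_1(a)),\dots,\gamma'(t_p(a))$. These directions are distinct at $a_0$. Continuity and density give

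$$w_i(a)\parallel\gamma'(t_{\pi(i)}(a))\quad\text{for all $a$ near }a_0.\tag{8}$$

**Step 3: Second derivatives.** For $z\in\mathbb R^r$, let $B(z)$ be the Hessian form of $\langle z,F\rangle$ at $a_0$. Differentiating Eq. (5) twice gives

$$B(z_i)=\sigma_i(u_i^2-v_i^2)\quad(i\le p),\qquad B(z_i)=0\quad\text{at the anchors}.$$

Put $Q_i=c_i\sigma_iu_i^2$. The relation $\sum_ic_iz_i=0$ yields $\sum_{i\le p}Q_i=\sum_{i\le p}c_i\sigma_iv_i^2$. Since the $Q_i$ are independent, $\pi$ is a permutation and $c_i\sigma_iv_i^2=Q_{\pi(i)}$. Thus $B(c_iz_i)=Q_i-Q_{\pi(i)}$, that is,

$$B(z)=\sum_{l\le p}\mu_l(z)Q_l.\tag{9}$$

Here $\mu:\mathbb R^r\to\mathbb R^p$ is the linear map that vanishes on the anchor vectors and sends $c_iz_i$ to $e_i-e_{\pi(i)}$ for $i\le p$. It is well defined because these images sum to zero, and it depends only on $z_1,\dots,z_{r+1}$ and $\pi$.

**Step 4: The permutation is trivial.** Fix $j=\pi(i)$. On the hyperplane $u_j^\perp$, which contains $a_0$, the time $t_j(a)$ is locally constant. Differentiating $\langle F(a),\eta'(s_i(F(a)))\rangle=0$ shows that $\nabla(s_i\circ F)\parallel w_i$. By Eq. (8), $s_i\circ F$ is also locally constant on this hyperplane. The critical point equation then reads $\langle F(a),u_j\rangle=0$ there. Consequently,

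$$B(u_j)\text{ vanishes on }u_j^\perp\quad\text{for every }j\le p.\tag{10}$$

Suppose $\pi(l)\ne l$. Then $\mu_l(c_lz_l)=1$ and $\mu_l(z_{r+1})=0$. Since $z_{r+1}\notin\mathbb R^\nu\times\{0\}$, the functional $\mu_l$ is nonzero on $\mathbb R^\nu\times\{0\}$. Choose $j\ne l$ and put $y=|u_j|^2u_l-\langle u_j,u_l\rangle u_j\in u_j^\perp$. Eqs. (9) and (10) give

$$\sum_{i\le p}\mu_i(u_j)\,c_i\sigma_i\langle u_i,y\rangle^2=0.$$

The left side is a nonzero polynomial in $(u_1,\dots,u_p)$. To check this, take $\mu_l(u_j)\ne0$, take $0\ne u_l\perp u_j$, and set the other $u_i$ to zero. We exclude its zero set for each $\pi\ne\mathrm{id}$.

Therefore $\pi=\mathrm{id}$ and $B=0$. So $D^2F$ vanishes at every rational point of $U$, and $F$ is affine. By Eq. (6), it is linear.

### B.4. From a Linear Correspondence to One Warp

Change the basis of $W$ so that $F$ is the identity. Then $f_a\sim g_a$ on $U$, and differentiating Eq. (5) gives

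$$\gamma(t_i(a))=\eta(s_i(a))\quad\text{for every turning point.}\tag{11}$$

In particular, $\gamma$ and $\eta$ agree at $0$ and at $1$. Since $\gamma'\ne0$, the point $\gamma(t_1(a))$ moves with $a$, and hence so does $s_1(a)$. Restricting Eq. (11) to a suitable segment in $U$ gives a continuous $\varphi$ with $\eta=\gamma\circ\varphi$ on an open interval.

Extend $\varphi$ continuously, keeping this identity, to a maximal interval $J\subset[0,1]$. The extension is unique and $J$ is closed, because $\gamma$ is locally injective with finite fibers. Locally $\varphi=\gamma_j^{-1}\circ\eta_j$ for a suitable coordinate $j$, so $\varphi$ is analytic. It is nonconstant because $\eta$ is.

At each end $s$ of $J$ we have $\varphi(s)\in\{0,1\}$. If $s\in\{0,1\}$, then (G1) gives $\varphi(s)=s$. Otherwise, a value in $(0,1)$ would allow the local formula to extend $\varphi$, by the identity theorem.

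Suppose that $\varphi$ has a local extremum at an interior point $s^*$ of $J$. Then $s^*$ is a turning point of $g_a=f_a\circ\varphi$ for every $a\in U$. By Eq. (11), each such $f_a$ has a critical point in the finite set $\gamma^{-1}(\eta(s^*))$. Finitely many hyperplanes would then cover $U$, which is impossible.

So $\varphi$ is a homeomorphism from $J$ onto $[0,1]$. For $a\in U$, the variation of $g_a$ on $J$ equals the total variation of $f_a$, which equals the total variation of $g_a$. Hence $J=[0,1]$, $\varphi$ is a warp, and $W=V\circ\varphi$. This proves (a).

For (b), suppose that a non-null set of oscillatory $f_a$ satisfies $f_a\sim f_{b(a)}$ with $b(a)\ne a$. Apply the argument with $W=V$. In the original basis, it gives $f_{F(a)}=f_a\circ\varphi$ and $V=V\circ\varphi$. Lemma 1(ii) gives $\varphi=\mathrm{id}$, so $F(a)=a$ on $U$. This contradicts the agreement of $F$ with $b(\cdot)$. Uniqueness of the individual warp follows from Lemma 1(i). ∎

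## C. Proof of Theorem 3

**Independent draws** Fix $\gamma$ satisfying (G1). If an independent draw $\tilde\gamma$ spans a warp of the same space, then $\tilde\gamma=A\,\gamma\circ h+c$ with $A$ invertible. The warp $h$ is analytic because $\gamma'\ne0$. The derivatives of $\tilde\gamma$ at $0$ of orders $1,\dots,M$ then lie in a polynomial image of $\mathbb R^{r^2+M}$. Since $r^2+M<rM$, this has probability zero.

**A wrong subspace fits at most $D$ samples** The real field with restricted analytic functions is o-minimal (van den Dries, 1986). We use these standard consequences (van den Dries, 1998):

- the finite members of a definable family have bounded size;
- fiber dimension is a definable function of the parameter;
- the dimension of a set is at most that of its base plus that of its largest fiber;
- projections do not increase dimension;
- a definable set is null exactly when it has less than full dimension.

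Being a turning point of a member of $\mathcal B$ is a definable condition. Nonconstant members therefore have boundedly many turning points, and $\sim$ is definable on them. So the sets

$$E_\ell(W)=\{f\in V_\ell\cap S(W):f\text{ oscillatory}\},\qquad W\in\mathcal G,$$

form a definable family. Let $\mathcal G'$ be the definable set of $W$ for which every $E_\ell(W)$ is null. By Theorem 2(a), each $W\notin\mathcal G'$ is a warp of some $V_\ell$.

Put $k=\dim V_1$, and fix a set $J$ of $D+1$ sample indices. Since $\dim\mathcal G\le D$, the set

$$\{(W,(f_i)_{i\in J}):\ W\in\mathcal G',\ f_i\in E_{\ell(i)}(W)\text{ for }i\in J\}$$

has dimension at most $D+(D+1)(k-1)<(D+1)k$. Its projection to the samples is null. Almost surely, then, no $W\in\mathcal G'$ fits more than $D$ samples.

**Exact recovery** By Theorem 2(a), almost surely no $f_i$ lies in $S(V_\ell)$ for $\ell\ne\ell(i)$. So a space outside $\mathcal G'$ fits samples from only one cluster.

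Suppose that an exact fit has $L'$ spaces in $\mathcal G'$. Its other spaces serve at most $L-L'$ clusters. The remaining clusters contain at least $L'(D+1)$ samples, of which at most $L'D$ can be fitted. Hence $L'=0$, and the fitted spaces correspond bijectively to the clusters. Theorem 2(b) gives the unique factorizations.

**Noise** Take any sequence of $\epsilon_j$-fits with $\epsilon_j\to0$, allowing the warps and the noise to vary with $j$. Pass to a subsequence on which the labels are constant and the spaces converge in $\mathcal G$.

Fix $i$. There are members $g_j$ of the spaces assigned to sample $i$, and warps $h_j$, with $g_j\circ h_j\to f_i$ uniformly. The $g_j$ are bounded, so a subsequence converges to a nonconstant member $g$ of the limiting space. By Lemma 1(i), $g\sim f_i$. The limit is therefore an exact fit of the noiseless data, and its partition is correct by (a). A failure of either claim in (b) would produce a sequence with no such subsequence. ∎

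## D. Proof of Proposition 4

**(a)** Davis (1957) shows that any strictly alternating sequence of $m-2$ numbers is the sequence of local extreme values of a real polynomial of degree $m-1$. Its two unbounded monotone tails attain any compatible endpoint values. Restricting to the resulting interval and rescaling realizes any turning vector of length $m$. The cases $m\le3$ are immediate.

**(b)** Assume (G1). Subtract $\gamma(0)$ and choose coordinates with $\gamma_2(1)=0$. For a small homogeneous quintic $P$ on $\mathbb R^2$, put

$$\psi(b)=P(b)/|b|^4,\qquad T(b)=(b_1,\ b_2+\psi(b)).$$

Then $T$ is an analytic diffeomorphism of $\mathbb R^2\setminus\{0\}$ that commutes with multiplication by nonzero scalars. Define

$$\theta(t)=T^{-1}\big(\gamma_2'(t),-\gamma_1'(t)\big),\qquad \eta(t)=\gamma(t)+\gamma_2(t)\nabla\psi(\theta(t)).$$

For small $P$, the curve $\eta$ is $C^1$-close to $\gamma$, so $\eta'\ne0$. Euler's identities $\langle b,\nabla\psi(b)\rangle=\psi(b)$ and $D^2\psi(b)b=0$ give

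$$\langle\theta,\eta\rangle=\langle T(\theta),\gamma\rangle,\qquad \langle\theta,\eta'\rangle=\langle T(\theta),\gamma'\rangle=0.$$

For $b\ne0$, both $g_b$ and $f_{T(b)}$ are therefore critical exactly when $b\parallel\theta(t)$, and they agree at those times. They also agree at the endpoints, where $\gamma_2=0$. Hence $g_b\sim f_{T(b)}$, and $W=\operatorname{span}(1,\eta_1,\eta_2)$ satisfies $S(W)=S(V)$.

If $W$ is a warp of $V$, then some $2\times2$ matrix $A$ satisfies $\|f_{T(b)}\|_\infty=\|f_{Ab}\|_\infty$ for all $b\ne0$. Evaluate this at five distinct points $(x_j,1)$ with $x_j$ small. Each convex function $y\mapsto\|f_{(x_j,y)}\|_\infty$ is strictly increasing near $1$. So, as $P$ varies, the left sides fill an open subset of $\mathbb R^5$. The right sides lie in a Lipschitz image of $\mathbb R^4$, which is null. Some $P$ therefore gives a space that is not a warp of $V$.

**(c)** Let the cluster have $k<D$ samples. The tuples $(V,f_1,\dots,f_k)$ form a manifold of dimension $D+kr$, on which the model has a density. Near almost every tuple under consideration, the map to the turning vectors is analytic and has constant rank. Its target has dimension $k(r+1)<D+kr$, so its fiber contains a nonconstant curve. By Theorem 2(b), the subspace must vary along that curve. This gives $W\ne V$ in $\mathcal G$ that fits all $k$ samples.

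Almost surely, $\gamma_1$ has degree $N-1$, and $\gamma_1',\gamma_2'$ have no common complex zero. By the polynomial form of Lüroth's theorem, the field $\mathbb R(\gamma_1,\gamma_2)$ is generated by a polynomial $w$, and both $\gamma_j$ are polynomials in $w$. Then $w'$ divides both derivatives, so $w$ has degree one. If $W=V\circ h$, it follows that $h$ is a rational function. Since $\gamma_1\circ h$ is a polynomial of degree at most $N-1$, the warp $h$ is affine, and hence the identity. This contradicts $W\ne V$. ∎
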